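\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The exact large-payload limit of the many-user fading MAC in a Poisson field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achievability bounds for the many-user quasi-static fading MAC show that an isolated receiver can cancel almost all multi-user interference. Matching converses are difficult, because the users who are not decoded create interference whose law depends on the code. We prove such a converse for a receiver surrounded by a Poisson field of users with path-loss exponent $\alpha>2$ and isotropic quasi-static fading. Codebooks are drawn i.i.d.\ from an arbitrary ensemble, independently of positions and fading. Fix the per-user error $\epsilon$ in a disc around the receiver and the number of receive antennas. As the payload grows at spectral efficiency $S$, the minimum energy-per-bit tends to $\cE_\epsilon/(1-S/S_\epsilon)$ if $S<S_\epsilon$, and to infinity otherwise, with explicit $\cE_\epsilon$ and $S_\epsilon$. The converse covers all such ensembles, all decoders and all blocklengths, even with perfect channel knowledge at the receiver. Successive cancellation attains it without that knowledge. In this limit the tradeoff has no vertical portion, and a receiver decodes at most $\alpha/2-1$ nats per channel use per antenna. We also bound the user density at finite payloads.
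\end{abstract}

\section{Introduction}
The many-user multiple access channel (MAC) was proposed in \cite{pol17} as a model of massive machine type communication. The number of users is a fraction $\mu$ of the blocklength, each user sends $k$ bits, and reliability is measured by the per-user probability of error (PUPE). The central question is the least energy-per-bit needed at a given $\mu$.

The bounds of \cite{pol17,zpt19} for the Gaussian channel and of \cite{kp21} for quasi-static fading show that this energy hardly moves until $\mu$ reaches a critical value. This vertical portion of the curve is known as almost perfect cancellation of multi-user interference. Spatial coupling and approximate message passing gave sharper achievability bounds in \cite{hrv22}. Kowshik \cite{kow22} extended them to fading, in a form that can be evaluated at $k=100$. Multi-antenna bounds appear in \cite{gao22}.

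Two questions remain. First, is the fixed point obtained with Gaussian codebooks the true limit? Under PUPE the weakest users are not decoded, and a structured code might make their interference less harmful. Non-Gaussian inputs do help in some problems of this kind \cite{az12}. The converses for general codes in \cite{kp21} do not meet the achievability bounds, even for large payloads. Second, does the vertical portion survive in a network, where the same codes are used beyond the edge of the cell?

\paragraph*{Main contribution}
We answer both questions, for large payloads, when the users form a Poisson field with power-law path loss and draw their codebooks independently of their positions and channels. The fixed point is exact, and there is no vertical portion. With $S=\mu k$ fixed and $k\to\infty$, the minimum energy-per-bit at any PUPE $\epsilon\in(0,1)$ tends to
\[
\frac{\cE_\epsilon}{1-S/S_\epsilon}\qquad(S<S_\epsilon),
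\]
where $\cE_\epsilon$ is the interference-free value (Theorem~\ref{thm:energy}). Under the same assumptions we find the optimal loss probability for a Poisson network of receivers that decode separately (Corollary~\ref{cor:net}). Theorem~\ref{thm:finite} bounds $\mu$ at finite $k$, whatever the energy. We do not determine the limit for the isolated cell of \cite{kp21,kow22}.

The closest earlier result is due to Zhang and Haenggi \cite{zh14}. They bounded the low-rate throughput of successive cancellation in a Poisson field by $\alpha/2-1$ nats, under a signal-to-interference threshold rule. Optimal decoding of Gaussian point-to-point codes in spatial networks is studied in \cite{bet11}, and saturation of the spectral efficiency of large networks in \cite{lha13}. Our achievability argument is the classical one of low-rate coding and successive cancellation \cite{vit90}. What is new is the converse for arbitrary ensembles and decoders.

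Its idea is as follows. Scale invariance forces the individual mutual informations of all users to add up to at most $\alpha/2$ nats per dimension. When noise is negligible, the monotonicity of entropy in the central limit theorem \cite{abbn04} forces one of these nats to go to users who are not decoded. A third inequality accounts for the noise.

Section~\ref{sec:model} gives the model, Section~\ref{sec:balance} proves these relations, Section~\ref{sec:main} contains the theorems and Section~\ref{sec:num} evaluates them.

\paragraph*{Notation}
We write $[m]=\{1,\dots,m\}$. Entropy $\HH$, differential entropy $\hh$ and mutual information are in nats, and $h_2$ is the binary entropy in bits. A vector is called standard if it is $\mathcal{CN}(0,I)$. For the mapping, thinning, Mecke and perturbation formulas for Poisson processes see \cite{lp17}.

\section{System model}\label{sec:model}
A receiver with $L$ antennas is at the origin. The user positions $z_u$ form a Poisson process of intensity $K/\pi$ on $\mathbb{R}^2$. The \emph{cell} is the unit disc, so it holds $K$ users on average. Each user has an independent uniform message $W_u\in[M]$, $M=2^k$, and a codebook $f_u:[M]\to\mathbb{C}^n$. The output is
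\begin{equation}\label{eq:model}
Y=\sum_u |z_u|^{-\alpha/2}\,H_u\otimes f_u(W_u)+Z\ \in\mathbb{C}^{d},\qquad d=nL,
\end{equation}
with $Z$ standard and $\alpha>2$. Put $\beta=2/\alpha$. The fading vectors $H_u\in\mathbb{C}^L\setminus\{0\}$ are i.i.d.\ and unitarily invariant, with $\kappa=\E\|H\|^{2\beta}<\infty$. Rayleigh fading is the main example. Every codeword satisfies $\|f_u(i)\|^2\le E=\cE k$, where $\cE$ is the energy-per-bit.

The codebooks are i.i.d.\ and independent of everything else. Their law, the \emph{ensemble}, is arbitrary. The decoder knows $Y$, the positions and the codebooks, but not the fading. The PUPE is
\[
P_e=\frac1K\,\E\sum_{u:|z_u|\le1}1[\hat W_u\ne W_u].
\]

\begin{remark}
Ensembles include a common codebook, slotted ALOHA, lattice and superposition codes, random power levels, and spatial coupling with a randomly chosen position in the chain. Our converses are uniform over ensembles, so they also allow common randomness. Frequency planning and power control based on position are excluded.
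\end{remark}

\subsection{Formulation in terms of gains}
Let $g_u=|z_u|^{-\alpha}\|H_u\|^2$. By the mapping theorem the gains form a Poisson process, with on average $K\kappa t^{-\beta}$ points above $t$. Fix a reference level $t>0$ and set
\begin{equation}\label{eq:qr}
b=\ln M,\qquad N=K\kappa t^{-\beta},\qquad q=\frac{b}{tE},\qquad r=\frac{\beta}{1-\beta}\,\frac{Nb}{d}.
\end{equation}
The normalized gains $s_u=g_u/t$ have intensity $N\nu$, where $\nu(\mathrm{d}s)=\beta s^{-1-\beta}\dd s$. The channel becomes
\begin{equation}\label{eq:norm}
Y=X+Z,\qquad X=\sum_u\sqrt{s_ub/q}\;a_u(W_u),\qquad \|a_u(i)\|\le1.
\end{equation}
The marks $a_u=(H_u/\|H_u\|)\otimes f_u/\sqrt E$ are i.i.d.\ and independent of the gains. They are centered and $\E\sum_{s_u\le1}s_u<\infty$, so the series, ordered by gain, converges almost surely. We call $\{(s_u,a_u)\}$ the \emph{state}. Given the state, $X$ has finite variance.

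The gain of a typical user in the cell has distribution function
\[
F(g)=1-\E\min\{1,\|H\|^{2\beta}g^{-\beta}\}
\]
and density $\beta g^{-1-\beta}\E[\|H\|^{2\beta};\|H\|^2<g]$. Hence $F(t_\epsilon)=\epsilon$ has a unique solution $t_\epsilon$ for each $\epsilon\in(0,1)$. The normalized gain of this user has law $w(s)\nu(\mathrm{d}s)$ with $w$ nondecreasing. For any $\nu$-integrable $p$ with values in $[0,1]$, integrating $(p(s)-1[s\ge1])(w(s)-w(1))\le0$ gives
\begin{equation}\label{eq:bath}
\int p\,w\dd\nu\le 1-F(t)+w(1)\Big(\int p\dd\nu-1\Big).
\end{equation}

\subsection{Many-user limit}
We follow \cite{pol17,kow22}.
\begin{define}
An $(n,M,\epsilon,\cE,K)$ code is an ensemble and a decoder that meet the energy constraint and have $P_e\le\epsilon$. The fundamental limit is
\[
\cE^*(\mu,k,\epsilon)=\limsup_{n\to\infty}\,\inf\{\cE:\text{an }(n,M,\epsilon,\cE,\mu n)\text{ code exists}\}.
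\]
\end{define}
The spectral efficiency is $S=\mu k$. In these terms
\begin{equation}\label{eq:Sbar}
q=\frac{\ln2}{\cE t},\qquad r=\frac{S}{\bar S(t)},\qquad\text{where}\quad \bar S(t)=\frac{L(\alpha/2-1)\,t^{\beta}}{\kappa\ln2}.
\end{equation}

\section{Information balance}\label{sec:balance}
In this section the receiver is given the state, after which the positions carry no further information. It uses the MAP rule for each user, which can only improve performance. Information quantities and estimators are conditioned on the state, and the results are averaged over it. A term $o(1)$ vanishes as $b\to\infty$ with $\beta,q,r$ and the stated cutoffs fixed, \emph{uniformly in $d$ and in the ensemble}.

\subsection{Tagged user and noise replica}
Add to the field an independent user $0$ of gain $s$. Write $a=a_0(W_0)$ and $Y_s=\sqrt{sb/q}\,a+X+Z$. Let $p(s)$ be the probability that this user is decoded, and let $P_s(\cdot|Y_s)$ be the posterior law of its message. Define
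\[
\iota(s)=\frac1b\ln\big(M\,P_s(W_0|Y_s)\big)\le1 .
\]
We regard $\iota$ as a random function of $s$, with everything else held fixed. It is smooth on $(0,\infty)$. We have $b\,\E\iota(s)=I(W_0;Y_s)$, which is at most the received energy, and $\Pb[b\iota(s)<-x]\le e^{-x}$. Therefore
\begin{equation}\label{eq:iota}
0\le\E\iota(s)\le\min\{1,s/q\},\qquad \E\,\iota(s)_+\le s/q+1/b .
\end{equation}

The following device is used twice. Let $\Sigma=U+\sqrt v\,G$, where $G,G'$ are standard and $U,G,G'$ are independent. A \emph{$\theta$-replica} of $G$ is a vector $Q$ drawn from the conditional law of $\sqrt\theta\,G+\sqrt{1-\theta}\,G'$ given $\Sigma$, conditionally independently of all other variables. Then $Q$ is standard, its mean given all other variables is $\sqrt\theta\,\E[G|\Sigma]$, and
\begin{equation}\label{eq:rep}
I(Q;\Sigma)=\hh(\Sigma)-\hh\big(U+\sqrt{(1-\theta)v}\,G\big).
\end{equation}
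Since $Q$ is standard, the Donsker--Varadhan inequality gives, for any $T$ and square-integrable $\phi(T)$,
\begin{equation}\label{eq:dv}
I(Q;T)\ge2\re\E\langle Q,\phi(T)\rangle-\E\|\phi(T)\|^2 .
\end{equation}
We take $0<\theta\le1/2$, so that $\theta':=-\ln(1-\theta)\le\theta+\theta^2$.

\subsection{A conservation law}
Let $W$ denote all the messages, and define
\[
\Phi(\gamma)=I(W;\sqrt\gamma X+Z),\qquad y(\gamma)=\frac1d\,\E\big\|Z-\E[Z|\sqrt\gamma X+Z]\big\|^2\in[0,1],\qquad y=y(1).
\]
Bound the contribution of each user with $\gamma s_u\ge q$ by $b$, and that of the others by their energy. This gives
\begin{equation}\label{eq:Phi}
\Phi(\gamma)\le Nb\int\min\{1,\gamma s/q\}\,\nu(\mathrm{d}s)=\frac{dr}{\beta}\Big(\frac{\gamma}{q}\Big)^{\beta}.
\end{equation}
By the I-MMSE relation \cite{gsv05} and bounded convergence, $\Phi$ is continuously differentiable and $\gamma\Phi'(\gamma)=d\,y(\gamma)$.

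\begin{lemma}\label{lem:cons}
For every ensemble, blocklength and payload,
\[
\E\sum_u I(W_u;\sqrt\gamma X+Z)=\frac{d\,y(\gamma)}{\beta}.
\]
In particular $y(\gamma)$ is nondecreasing, and $y=r(1-\beta)\int\E\iota\dd\nu$.
\end{lemma}
\begin{proof}
Let $\Psi(\rho,\gamma)$ be the value of $\Phi(\gamma)$ when the intensity is $\rho N\nu$. Multiplying all gains by $c$ multiplies the intensity by $c^\beta$. Hence
\begin{equation}\label{eq:scale}
\Psi(\rho,\gamma)=\Phi(\gamma\rho^{1/\beta}).
\end{equation}
By the chain rule, adding a user increases the total mutual information by the mutual information between its message and the new output. Let $i(\rho)$ be the mean of this increment at intensity $\rho N\nu$, integrated against $N\nu(\mathrm{d}s)$. We claim that
\[
\Psi(\rho_2,\gamma)-\Psi(\rho_1,\gamma)=\int_{\rho_1}^{\rho_2}i(\rho)\dd\rho .
\]
If users with $s<\eta$ are deleted, the intensity is finite and this is the Poisson perturbation formula. The deletion changes each output entropy by at most the energy of the deleted users. The increment is at most $b\min\{1,\gamma s/q\}$. So the claim follows by dominated convergence as $\eta\to0$.

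The function $i$ is nonincreasing, and $\Psi$ is continuously differentiable by \eqref{eq:scale}. Thus $i(1)=\partial_\rho\Psi(1,\gamma)=d\,y(\gamma)/\beta$. Mecke's formula identifies $i(1)$ with the sum in the lemma. Each term of that sum is nondecreasing in $\gamma$ by data processing.
\end{proof}

\subsection{Entropy of nearly independent sums}
We will condition on the set of decoded users. This set depends on the messages and the noise, so the conditioning destroys independence. We therefore need a stable version of the monotonicity theorem of \cite{abbn04}. For $\Delta=0$ the next lemma is known \cite{abbn04,mb07}. Inequalities of this type are derived from mutual information with an auxiliary variable in \cite{lnn23}. Here the auxiliary variable is a replica.

\begin{lemma}\label{lem:abbn}
Let $U_1,\dots,U_m$, $m\ge2$, be square-integrable vectors in $\mathbb{C}^d$, and let $\Delta=D(P_{U_1\cdots U_m}\|\prod_jP_{U_j})$. With fresh independent standard $G_j$ put
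\[
U_j^v=U_j+\sqrt v\,G_j,\qquad\Sigma^v=\sum_jU_j^v,\qquad\Sigma_j^v=\Sigma^v-U_j^v,\qquad\Theta(v)=\sum_j\big[\hh(\Sigma^v)-\hh(\Sigma^v_j)\big].
\]
If $v_0>0$ and $\ell=\ln(v_1/v_0)\ge1$, then $\Theta(v_0)\ge\Theta(v_1)-8m\ell\sqrt{d\Delta}$.
\end{lemma}
\begin{proof}
For any $l\ne j$ define the scores
\[
\xi=v^{-1/2}\E[G_l|\Sigma^v],\qquad\xi_j=v^{-1/2}\E[G_l|\Sigma^v_j],\qquad\tilde\xi_j=v^{-1/2}\E[G_l|\Sigma^v_j,U_j,G_j].
\]
Let $J=\E\|\xi\|^2\le d/(mv)$, $J_j=\E\|\xi_j\|^2$, $e_j=\E\|\tilde\xi_j-\xi_j\|^2$ and $\rho=1-1/m$. De Bruijn's identity gives $\partial_v\hh(\Sigma^v)=mJ$ and
\[
\Theta'(v)/m=mJ-\rho\sum_jJ_j .
\]
Hence $\Theta(v_1)-\Theta(v_0)\le md\ell$, and we may assume $\Delta\le d/4$.

Both $\xi$ and $\xi_j$ are conditional expectations of $\tilde\xi_j$. It follows that $\re\E\langle\xi,\xi_j\rangle\ge J-\sqrt{Je_j}$ and that $\partial_vI(U_j;\Sigma_j^v)=-(m-1)e_j$. Since $I(U_j;\Sigma_j^{v_0})\le\Delta$, we get $\int_{v_0}^{v_1}e_j\dd v\le\Delta/(m-1)$.

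Fix $v$, and let $Q$ be a $\theta$-replica of $m^{-1/2}\sum_jG_j$ given $\Sigma^v$. Its conditional mean is $\sqrt{\theta mv}\,\xi$. Write $U^v$ for the tuple $(U^v_l)_l$, and $U^v_{-j}$ for the tuple without entry $j$. Subadditivity gives $\sum_j\hh(U^v_{-j})\le(m-1)(\hh(U^v)+\Delta)$. Han's inequality \cite{ct06} gives $\sum_j\hh(U^v_{-j}|Q)\ge(m-1)\hh(U^v|Q)$. Subtracting,
\[
\sum_jI(Q;U^v_{-j})\le(m-1)\big(I(Q;\Sigma^v)+\Delta\big).
\]
On the other hand, \eqref{eq:dv} with $\phi=\rho\sqrt{\theta mv}\,\xi_j$ gives
\[
I(Q;U^v_{-j})\ge\theta(m-1)v\big(2J-2\sqrt{Je_j}-\rho J_j\big).
\]
Combining the last two displays,
\begin{equation}\label{eq:Thetader}
\frac{\Theta'(v)}m\le\Big[\frac{I(Q;\Sigma^v)}{\theta v}-mJ\Big]+\frac{\Delta}{\theta v}+2\sum_j\sqrt{Je_j}.
\end{equation}

Now integrate over $[v_0,v_1]$. By \eqref{eq:rep}, $I(Q;\Sigma^v)=\int_{(1-\theta)v}^vmJ$. After exchanging the integrals, the bracket contributes at most
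\[
\frac{\theta'}{\theta}\int_{(1-\theta)v_0}^{v_1}mJ-\int_{v_0}^{v_1}mJ\le\theta d(\ell+3).
\]
The second term contributes $\Delta\ell/\theta$. The third contributes at most $3\sqrt{d\ell\Delta}$ by Cauchy--Schwarz. Choose $\theta=\sqrt{\Delta/d}$, or let $\theta\to0$ if $\Delta=0$.
\end{proof}

\subsection{The cost of the undecoded users}
\begin{lemma}\label{lem:waste}
For every $s_0>0$, $\ r\int_{s_0}^\infty p\dd\nu\le y+o(1)$.
\end{lemma}
\begin{proof}
Let $\cD$ be the set of correctly decoded users with $s_u\ge s_0$. By Mecke's formula $\E|\cD|=N\int_{s_0}^\infty p\dd\nu$. Also
\[
\HH(\cD)\le\chi:=Ns_0^{-\beta}\ln2,\qquad\chi/d=o(1).
\]
Let $V=(\cD,W_\cD)$. It is a function of $(Y,\cD)$, and also of $(W,\cD)$.

Fix $m\ge2$ and put $\rho=1-1/m$ and $c=1/\beta-1$. Give each user an independent uniform color in $[m]$, and include the colors in the state. Write $Z=\sum_jZ_j$ with independent $Z_j\sim\mathcal{CN}(0,I/m)$. Let $T_j$ consist of $Z_j$ and the messages of color $j$. Let $U_j$ be $Z_j$ plus the signals of color $j$, so that $Y=\sum_jU_j$. We bound $\sum_jI(T_j;Y)$ from both sides.

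\emph{Upper bound.} The vector $Y-U_j$ comes from a field of intensity $\rho N\nu$ in noise of variance $\rho$. By \eqref{eq:scale} and the monotonicity of $y(\gamma)$,
\begin{equation}\label{eq:up}
I(T_j;Y)=\hh(Y)-\hh(Y-U_j)=d\ln\frac1\rho+\Phi(1)-\Phi(\rho^{c})\le d(1+cy)\ln\frac1\rho .
\end{equation}

\emph{Lower bound.} We have $I(T_j;Y)\ge I(T_j;Y,\cD)-\chi=I(T_j;V)+I(T_j;Y|V)-\chi$. The variable $V$ reveals the decoded messages, and every other message has entropy at most $b$. So $\sum_jI(T_j;V)\ge b\,\E|\cD|$, and
\begin{equation}\label{eq:low}
\sum_jI(T_j;Y)\ge b\,\E|\cD|+\sum_jI(T_j;Y|V)-m\chi .
\end{equation}

Apply Lemma~\ref{lem:abbn} to $U_1,\dots,U_m$ conditionally on the state and $V$, and let $\bar\Theta$ be the average of $\Theta$. To bound $\Delta$ we use a change of measure, as in \cite{tw20}. For a fixed set $B$, the $T_j$ remain independent given $W_B=i_B$. Conditioning further on $\cD=B$ produces a law at divergence $-\ln\Pb[V=(B,i_B)]-b|B|$ from this product law. Among product laws, the product of the marginals minimizes the divergence. Hence $\E\Delta\le\HH(V)-b\,\E|\cD|\le\chi$, and by Jensen's inequality
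\begin{equation}\label{eq:mid}
\bar\Theta(v_0)\ge\bar\Theta(v_1)-8m\ell\sqrt{d\chi}.
\end{equation}

At $v_0$, write $\Sigma^{v_0}=Y+\sqrt{mv_0}\,G$ with $G$ standard. Since $\hh(Z|W,\cD)\ge\hh(Z)-\chi$,
\[
\hh(\Sigma^{v_0}|V)-\hh(Y|V)=I(G;\Sigma^{v_0}|V)\le I(G;Z+\sqrt{mv_0}\,G\,|\,W,\cD)\le dmv_0+\chi .
\]
Moreover $I(T_j;Y|V)\ge\hh(Y|V)-\hh(\Sigma_j^{v_0}|V)$. Therefore
\begin{equation}\label{eq:v0}
\sum_jI(T_j;Y|V)\ge\bar\Theta(v_0)-dm^2v_0-m\chi .
\end{equation}
At $v_1$ we have $\hh(\Sigma^{v_1}|V)\ge d\ln(\pi emv_1)$. By \eqref{eq:scale}, $\hh(\Sigma_j^{v_1}|V)\le d\ln(\pi e\rho(1+mv_1))+\Phi(1/v_1)$. Therefore
\begin{equation}\label{eq:v1}
\bar\Theta(v_1)\ge md\ln\frac1\rho-\frac d{v_1}-m\Phi(1/v_1).
\end{equation}

Combining \eqref{eq:up}--\eqref{eq:v1} with \eqref{eq:Phi} gives
\[
\frac{b\,\E|\cD|}{d}\le c\,y\,m\ln\frac1\rho+m^2v_0+\frac1{v_1}+\frac{mr}{\beta}(qv_1)^{-\beta}+o(1).
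\]
Let $b\to\infty$, then $v_0\to0$ and $v_1\to\infty$, and finally $m\to\infty$. Since $bN/d=cr$, the lemma follows.
\end{proof}

\subsection{The cost of noise}
\begin{lemma}\label{lem:noise}
For every $s_1>0$,
\[
qr(1-\beta)\int_{s_1}^\infty s^{-\beta}\,\E[\iota'(s)^2]\dd s\le y(1-y)+o(1).
\]
\end{lemma}
\begin{proof}
For each state let $Q$ be a $\theta$-replica of $Z$ given the output. The noise and the messages are independent, so
\[
I(Q;Z)+\E\sum_{u:s_u\ge s_1}I(Q;W_u)\le I(Q;Y).
\]
By \eqref{eq:rep} and the monotonicity of $y(\gamma)$,
\[
I(Q;Y)=d\theta'-\Phi\big(\tfrac1{1-\theta}\big)+\Phi(1)\le d(1-y)\theta' .
\]
By \eqref{eq:dv} with $\phi=\sqrt\theta(1-y)Z$, we have $I(Q;Z)\ge\theta d(1-y)^2$. Hence
\begin{equation}\label{eq:bessel}
\E\sum_{u:s_u\ge s_1}I(Q;W_u)\le\theta d\,\big(y(1-y)+\theta\big).
\end{equation}

Now consider the tagged user, and let $\hat Z_s=\E[Z|Y_s]$. If $\varphi_s$ is the density of $Y_s$ given the state, then $b\iota(s)=\ln\varphi_0(X+Z)-\ln\varphi_s(Y_s)$. Differentiate the Gaussian mixture $\varphi_s(Y_s)$ in both its argument and its parameter. This gives
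\begin{equation}\label{eq:path}
\sqrt{bqs}\;\iota'(s)=\re\langle a,\hat Z_s\rangle-\zeta_s,\qquad\zeta_s=\E\big[\re\langle a,Z\rangle\,\big|\,Y_s\big],\qquad\E\zeta_s^2\le\tfrac12 .
\end{equation}
If $Q$ were independent of $W_0$, the mean of $\exp\{(1-\theta)(\re\langle a,Q\rangle)^2\}$ would be at most $\theta^{-1/2}$. So the Donsker--Varadhan and Jensen inequalities give
\begin{align*}
I(Q;W_0)&\ge\theta(1-\theta)\,\E\big[(\re\langle a,\hat Z_s\rangle)^2\big]-\tfrac12\ln(1/\theta)\\
&\ge\theta(1-\theta)^2\,bqs\,\E[\iota'(s)^2]-\tfrac12\ln(e/\theta).
\end{align*}
The last step uses \eqref{eq:path} and $(x+\zeta)^2\ge(1-\theta)x^2-\zeta^2/\theta$. Integrate against $N\nu(\mathrm{d}s)$ over $s\ge s_1$, and insert the result in \eqref{eq:bessel} using Mecke's formula. The logarithmic term contributes $o(1)\,d$, because $N/d=O(1/b)$. Divide by $\theta d$, let $b\to\infty$ and then $\theta\to0$.
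\end{proof}

\section{Main results}\label{sec:main}
We begin with a deterministic inequality. It will show that nothing is gained by making the decoding threshold vary from user to user. Equality holds for the limiting profile $f(s)=\min\{s,1\}$.

\begin{lemma}\label{lem:calc}
Let $f:[0,\infty)\to[0,1]$ be locally absolutely continuous and vanish near $0$. Let $\tau=\inf\{s:f(s)=1\}\in(0,\infty]$, and put
\[
\mathcal A(f)=(1-\beta)\int f\dd\nu,\qquad\mathcal B(f)=(1-\beta)\int_0^\infty s^{-\beta}f'(s)^2\dd s .
\]
Then $\mathcal B(f)\ge2\mathcal A(f)-1+\frac{1-\beta}{\beta}(\tau^{-\beta}-1)$.
\end{lemma}
\begin{proof}
Put $\sigma=\min\{\tau,1+1/\beta\}$, $c=(1+\beta)(\sigma-1)\sigma^{-1-\beta}$ and $\psi(s)=1-cs^\beta$. Integration by parts and $f\le1$ give
\[
\int f\dd\nu\le\int_0^\sigma s^{-\beta}f'\dd s+\sigma^{-\beta}(1-f(\sigma)).
\]
Using $f'^2\ge2\psi f'-\psi^2$ on $[0,\sigma]$, we obtain
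\[
\frac{\mathcal B-2\mathcal A}{1-\beta}\ge-2cf(\sigma)-2\sigma^{-\beta}(1-f(\sigma))-\int_0^\sigma s^{-\beta}\psi^2\dd s .
\]
Either $f(\sigma)=1$, or $\sigma=1+1/\beta$ and then $c=\sigma^{-\beta}$. In both cases the first two terms add up to $-2c$. Evaluating the integral gives
\begin{equation}\label{eq:calc}
\mathcal B-2\mathcal A\ge(1-\beta^2)(\sigma-1)^2\sigma^{-1-\beta}-\sigma^{1-\beta}.
\end{equation}
The inequality between geometric and harmonic means gives $\sigma^\beta\ge\sigma/(\beta+(1-\beta)\sigma)$. Hence
\[
\beta\sigma+1-\beta-\sigma^\beta\le\frac{\beta(1-\beta)(\sigma-1)^2}{\beta+(1-\beta)\sigma}\le\frac{\beta(1-\beta^2)(\sigma-1)^2}{\sigma},
\]
where the second step holds because $\sigma\le1+1/\beta$. Dividing by $\beta\sigma^\beta$ shows that the right side of \eqref{eq:calc} is at least $\frac{1-\beta}\beta\sigma^{-\beta}-\frac1\beta$. Finally, $\sigma\le\tau$.
\end{proof}

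\subsection{The decoding threshold}
For $S,\cE>0$ let $t^*$ be the unique solution of $q+r=1$, that is,
\begin{equation}\label{eq:fp}
\frac{\ln2}{\cE\,t^*}+\frac{S}{\bar S(t^*)}=1 .
\end{equation}
An equivalent form is $t^*/b=1/E+d^{-1}\E\sum_ug_u1[g_u<t^*]$. This is the uncoupled state evolution fixed point of \cite{kp21,hrv22,kow22}, with the scalar MMSE replaced by an all-or-nothing rule. The next theorem shows that it is optimal.

\begin{theorem}\label{thm:thr}
In the model of Section~\ref{sec:model}, fix $S,\cE>0$ and let $K=Sn/k$.
\begin{enumerate}
\item Let $g_0>0$. For every sequence of ensembles, decoders and blocklengths with $k\to\infty$, even if the receiver knows all the fading,
\[
\limsup\ \frac1K\,\E\#\{u:g_u\ge g_0,\ \hat W_u=W_u\}\le\kappa\,(t^*)^{-\beta}.
\]
\item Let $t>t^*$ and $\delta>0$. For all large $k$, and then all large $n$, there are an ensemble and a decoder without knowledge of the fading such that
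\[
\frac1K\,\E\#\{u:g_u\ge t,\ \hat W_u\ne W_u\}\le\delta .
\]
\end{enumerate}
\end{theorem}
The cutoff $g_0$ is needed because infinitely many remote users are guessed correctly by chance. The bound does not depend on it. By \eqref{eq:fp}, the optimal throughput is
\[
L\Big(\frac\alpha2-1\Big)\Big(1-\frac{\ln2}{\cE t^*}\Big)\quad\text{nats per channel use.}
\]

\begin{proof}
\emph{Converse.} Take $t=t^*$ as the reference level, so that $q+r=1$. Put $s_0=g_0/t$ and $x=\int_{s_0}^\infty p\dd\nu$. We must show that $\limsup x\le1$. Pass to a subsequence along which $x$ and $y$ converge.

Fix $s_1<\min\{s_0,1/4\}$ and let $\eta=\sqrt{s_1}$. Define a random function by $f=0$ on $[0,s_1]$ and
\[
f(s)=\min\Big\{1,\frac{(\iota(s)-\iota(s_1))_+}{1-2\eta}\Big\},\qquad s>s_1 .
\]
We estimate the three quantities in Lemma~\ref{lem:calc}. First, Lemma~\ref{lem:noise} gives
\[
\E\mathcal B(f)\le\frac{y(1-y)}{qr(1-2\eta)^2}+o(1).
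\]
Second, $f(s)\ge\iota(s)-\iota(s_1)_+$ for $s>s_1$. So Lemma~\ref{lem:cons} and \eqref{eq:iota} give
\[
\E\mathcal A(f)\ge\frac yr-\frac{s_1^{1-\beta}}q-o(1).
\]
Third, the decision is correct and has posterior probability below $e^{-\eta b}$ with probability at most $e^{-\eta b}$. Outside this event, correct decoding at gain $s$ implies $\iota(s)\ge1-\eta$. If also $\iota(s_1)\le\eta$, then $\tau\le s$. Hence, for $s\ge s_0$,
\[
p(s)\le\Pb[\tau\le s]+e^{-\eta b}+\frac{s_1/q+1/b}{\eta},
\]
and integration gives $x\le\E\tau^{-\beta}+s_0^{-\beta}\eta/q+o(1)$.

Take expectations in Lemma~\ref{lem:calc}, let $k\to\infty$ and then $s_1\to0$. The limits $x,y$ satisfy
\begin{equation}\label{eq:final}
\frac{y(1-y)}{qr}\ge\frac{2y}r-1+\frac{1-\beta}\beta(x-1),\qquad y\ge rx,
\end{equation}
where the second inequality is Lemma~\ref{lem:waste}. Suppose $x>1$. Then $y>r$, so the right side of the first inequality exceeds $y/r$. This gives $q<1-y<1-r$, a contradiction.

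\emph{Achievability.} Take $t$ as the reference level. Choose $S'>S$ such that $q+r'<1$, where $r'=S'/\bar S(t)$. We first treat a system with a fixed mean cell population $K_0$ and blocklength $n_0=\lceil K_0k/S'\rceil$. As $k\to\infty$, the power per symbol tends to $P=\cE S'/K_0$ and the rate tends to $R=(S'\ln2)/K_0$ nats. Put $N_0=K_0\kappa t^{-\beta}$, $e_u=H_u/\|H_u\|$ and
\[
\Gamma(s)=\frac1{N_0s}\sum_{v:s_v<s}s_ve_ve_v^* .
\]
If the stronger users are removed and the output is combined along $e_u$, the signal-to-interference-plus-noise ratio of user $u$ satisfies
\[
\frac1{\mathrm{SINR}_u}=\frac1{Pts_u}+N_0\,e_u^*\Gamma(s_u)e_u .
\]

Let $K_0\to\infty$. By the law of large numbers, $\Gamma(s)\to\frac{\beta s^{-\beta}}{L(1-\beta)}I$ in probability. The convergence is uniform on each interval $[1,s_2]$, because $s\Gamma(s)$ is nondecreasing. For all $s>s_2$ we have $\operatorname{tr}\Gamma(s)\le N_0^{-1}\sum_v\min\{1,s_v/s_2\}$, which tends to $s_2^{-\beta}/(1-\beta)$. Since $R\to0$, it follows that
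\[
\max_{u:s_u\ge1}\ \frac{e^R-1}{\mathrm{SINR}_u}\le q+r'+o_{\Pb}(1).
\]
So we can fix $K_0$, and then a radius $\varrho$, such that the following event has probability as close to one as we wish: every user with $s_u\ge1$ has $R<\ln(1+\mathrm{SINR}_u)$ and $|z_u|\le\varrho$.

Each user sends a pilot of length $\lceil\sqrt{n_0}\rceil$ and energy $E/\sqrt{n_0}$, followed by a codeword that uses the remaining $n_1$ symbols and the remaining energy. Pilots and codewords are independent and uniform on their spheres. Condition on the positions and the fading, for which $\sum_ug_u<\infty$ almost surely. Correlating with a pilot estimates that user's channel vector with mean squared error $O(n_0^{-1/2})$. The receiver sorts the finitely many users within distance $\varrho$ by estimated gain. It decodes them in decreasing order by maximum correlation, subtracting each in turn.

Consider the residual formed with the true earlier messages. Its squared normalized correlation with the transmitted codeword tends in probability to $\mathrm{SINR}_u/(1+\mathrm{SINR}_u)$. Each other codeword of user $u$ is independent of the residual, and its squared correlation exceeds $z$ with probability $(1-z)^{n_1-1}$. On the event above, the union bound shows that all users with $s_u\ge1$ are decoded with probability tending to one. Their number is Poisson with mean $N_0$. By Cauchy--Schwarz, the mean number of failures can thus be made smaller than $\delta K_0S/S'$.

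For larger $n$, let each user apply this scheme in one of $\lfloor n/n_0\rfloor$ slots, chosen uniformly. For large $k$ and then large $n$, each slot sees a Poisson field with mean cell population below $K_0$. The receiver adds simulated users to bring it up to $K_0$. The mean total number of failures is at most $(n/n_0)\,\delta K_0S/S'\le\delta K$.
\end{proof}

\subsection{Energy-per-bit and user density}
Define
\[
\cE_\epsilon=\frac{\ln2}{t_\epsilon},\qquad S_\epsilon=\bar S(t_\epsilon)=\frac{L(\alpha/2-1)\,t_\epsilon^{2/\alpha}}{\kappa\ln2}.
\]

\begin{theorem}\label{thm:energy}
In the model of Section~\ref{sec:model}, for every $\epsilon\in(0,1)$ and $S>0$,
\[
\lim_{k\to\infty}\cE^*(S/k,k,\epsilon)=
\begin{cases}\dfrac{\cE_\epsilon}{1-S/S_\epsilon},&S<S_\epsilon,\\[2mm] \infty,&S\ge S_\epsilon.\end{cases}
\]
The limit is the same if the receiver knows the fading.
\end{theorem}
\begin{proof}
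Fix $\cE$ and take $t^*$ as the reference level. The direction of $H$ is independent of its norm, so Mecke's formula gives $1-P_e\le\int p\,w\dd\nu$. Apply \eqref{eq:bath} to $p(s)1[s\ge s_0]$ and use the first part of Theorem~\ref{thm:thr}. Uniformly over codes and blocklengths,
\[
1-P_e\le F(s_0t^*)+1-F(t^*)+o(1).
\]
Since $s_0$ is arbitrary, $P_e\ge F(t^*)-o(1)$. The second part of the theorem gives codes with $P_e\le F(t)+\delta$ for any $t>t^*$ and $\delta>0$.

Thus, for large $k$, the target $\epsilon$ is achievable if $t^*<t_\epsilon$ and is not achievable if $t^*>t_\epsilon$. By \eqref{eq:fp}, these cases occur when $\cE_\epsilon/\cE+S/S_\epsilon$ is smaller and larger than one, respectively.
\end{proof}

The conservation law alone gives a bound that involves no limit.

\begin{theorem}\label{thm:finite}
In the same model, let $\epsilon\le1/2$ and suppose $\epsilon'=\epsilon+h_2(\epsilon)/k<1$. For all $n$ and $\cE$, every $(n,M,\epsilon,\cE,\mu n)$ code satisfies
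\[
\mu k\le\frac{\alpha}{\alpha-2}\,S_{\epsilon'} .
\]
\end{theorem}
\begin{proof}
Take $t_{\epsilon'}$ as the reference level. Fano's inequality for the typical user in the cell gives $\int\E\iota\cdot w\dd\nu\ge1-\epsilon'$. Since $w(1)>0$, \eqref{eq:bath} yields $\int\E\iota\dd\nu\ge1$. By Lemma~\ref{lem:cons}, $r(1-\beta)\le y\le1$.
\end{proof}

\subsection{Many receivers}
In some low-power networks users have no serving cell, and any receiver that decodes a packet forwards it. Let the receivers form an independent Poisson process of intensity $\Lambda/\pi$, with independent fading and noise. Each applies the same decoder to its own output, in coordinates centered at itself. A message is \emph{lost} if no receiver within distance one decodes it correctly.

\begin{corollary}\label{cor:net}
Fix $S,\cE$ and $\Lambda$. As $n\to\infty$ and then $k\to\infty$, the smallest loss probability of a typical user, over all ensembles and decoders, tends to
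\[
\exp\{-\Lambda(1-F(t^*))\}.
\]
\end{corollary}
\begin{proof}
Condition on the positions, codebooks and messages of the users. The number of receivers in range that decode the typical user is then Poisson. By translation invariance, its parameter has mean $\Lambda(1-P_e)$. Jensen's inequality bounds the loss probability below by $e^{-\Lambda(1-P_e)}$, and $P_e\ge F(t^*)-o(1)$.

For the codes of Theorem~\ref{thm:thr}, a loss requires either that no receiver in range has gain at least $t$, or that such a receiver fails. The total probability of these events is at most $e^{-\Lambda(1-F(t))}+\Lambda\delta$.
\end{proof}

We have $1-F(t)\sim\kappa t^{-\beta}$ as $t\to\infty$. So with unlimited energy and loss probability $\epsilon$, the supremum of the load per receiver $S/\Lambda$ tends, as $\Lambda\to\infty$, to
\[
\frac{L(\alpha/2-1)}{\ln2\cdot\ln(1/\epsilon)}\quad\text{bits per channel use.}
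\]

\section{Numerical evaluation}\label{sec:num}
Take Rayleigh fading, $L=1$ and $\alpha=4$. Then $\kappa=\sqrt\pi/2$ and $F(t)=1-\int_0^1e^{-tx^2}\dd x$. Table~\ref{tab} lists the two constants of Theorem~\ref{thm:energy}. Its last column is the bound of Theorem~\ref{thm:finite} at the payload $k=100$ used in \cite{kow22}.

\begin{table}[ht]
\centering
\caption{One receiver, one antenna, Rayleigh fading, $\alpha=4$}\label{tab}
\begin{tabular}{c|c|c|c|c}
$\epsilon$&$t_\epsilon$&$\cE_\epsilon$ (dB)&$S_\epsilon$ (bits per channel use)&upper bound on $\mu$ at $k=100$\\\hline
$10^{-1}$&$0.330$&$3.2$&$0.936$&$2.0\times10^{-2}$\\
$10^{-2}$&$0.0303$&$13.6$&$0.283$&$5.9\times10^{-3}$\\
$10^{-3}$&$0.00300$&$23.6$&$0.089$&$1.9\times10^{-3}$
\end{tabular}
\end{table}

At large payloads the required energy rises from $S=0$ onward and has doubled at $S_\epsilon/2$. At $k=100$ and $\epsilon=10^{-3}$, no ensemble supports more than $0.0019$ users per channel use at any energy. An isolated cell, by contrast, supports $\mu=1/2$ at some finite energy by time division. With one receiver the limit $S_\epsilon$ is of order $\sqrt\epsilon$. With many receivers the load per receiver is of order $1/\ln(1/\epsilon)$, and equals $0.209$ bits per channel use at $\epsilon=10^{-3}$.

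The proof relies on the scale invariance \eqref{eq:scale}, which an isolated Rayleigh cell does not have. Our argument therefore does not decide whether the bound of \cite{kow22} for that channel is exact at large payloads.

\end{document}
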